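# Reaching a fixed goal by strategic disclosure can take almost $2^n$ rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the games of influence of Grandi, Lorini and Perrussel, agents on a trust network reveal or hide their opinions in order to change those of others. We ask how long it takes them, with one issue and unanimous aggregation, to bring about a given conjunction of opinions. We exhibit one fixed conjunction that is achievable on certain $n$-agent networks, but only after $2^n/n^{O(1)}$ rounds. This is optimal up to the polynomial factor, and the networks can be chosen acyclic or undirected. On both classes it is PSPACE-hard to decide whether this fixed goal is achievable. If the conjunction is part of the input, hardness starts at acyclic networks of depth two, while depth one is tractable. Adding two agents with competing goals gives games that have Nash equilibria, each of which runs through $2^n/n^{O(1)}$ distinct opinion profiles.

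## 1 Introduction

An individual who cannot lie can still choose when to speak. In a society where people follow the unanimous advice of those they trust, this choice matters twice: a voice can convert a listener, and it can prevent another voice from doing so. A group that wants to produce a given pattern of opinions therefore has to schedule its disclosures.

Grandi, Lorini and Perrussel [8] model this situation by *games of influence*, in which agents with temporal goals repeatedly reveal or hide their opinions. They call a goal *coherent* with the initial state if some strategy profile achieves it. Two of their results connect coherent goals to the shape of the network. Their Theorem 2 gives an equilibrium achieving consensus on a complete network (provided somebody holds the desired opinion), and one round is enough. Their Theorem 3 concerns acyclic networks and takes coherence as a hypothesis. One might hope that on other simple networks, or for other simple goals, coherence is easy to recognise and success comes quickly.

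We show that this hope fails, even with a single issue and full cooperation. Our goals ask that a conjunction of opinions eventually hold. A shortest successful sequence of disclosures never repeats an opinion profile, so it has fewer than $2^n$ rounds. We construct networks on which it needs $2^n/n^{O(1)}$ rounds: the society must pass through an inverse polynomial fraction of all opinion profiles. The goal is one fixed formula about a constant number of agents. The networks can be undirected, or acyclic of depth $O(\log^* n)$, where $\log^*$ is the iterated logarithm. On both classes, coherence of this formula is PSPACE-hard.

We also locate the depth at which the difficulty begins. For arbitrary conjunctions on acyclic networks, we obtain the following picture.

| Depth | Rounds needed in the worst case | Coherence |
|---|---|---|
| 1 | at most $n$ | polynomial time |
| 2 | $2^{\Theta(n)}$ | PSPACE-hard |
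| 3 | between $2^n/n^{O(1)}$ and $2^n$ | PSPACE-hard |

For comparison, if everybody always speaks, an acyclic network of depth $d$ is stable after $d$ rounds.

### Related work and paper outline

Games of influence build on propositional opinion diffusion [7] and iterated Boolean games [9], and are developed further in [5, 6]. The PSPACE-hardness argument for model checking in [8] uses arbitrary temporal formulas over visibility atoms, and the network plays no role in it. Here the formula is fixed and the hardness comes from the network. We know of no earlier superpolynomial lower bound on the time needed to reach a conjunction of opinions in these games.

The closest lower bounds concern other dynamics. Chistikov *et al.* [2] prove that convergence of majority diffusion is PSPACE-complete, using directed networks with cycles. We share two devices with their proof: dual-rail encoding, and pairs of agents with the same influencers, who never disagree again once they agree. On undirected networks, majority dynamics is PSPACE-complete under block-sequential updates [4]. On acyclic networks, synchronous reachability is PSPACE-complete in general but tractable for monotone local rules [11]. The unanimous rule is monotone for each fixed set of speakers.

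For Boolean networks in which a scheduler chooses who *updates*, distances of $1.5^{n/2}$ are known in the acyclic case [3] and of $2^{n/2}$ in the monotone case [10]. Those constructions design the local rules, whereas ours is prescribed. Finally, our way of shortening the goal is similar in spirit to the recursive composition of proof verifiers [1].

Section 2 recalls the model. Section 3 makes a network execute a program and builds a counter with logarithmic overhead. Section 4 makes the network undirected and the goal fixed. Section 5 derives the main theorems and the tractable cases, and Section 6 concludes.

## 2 Opinion diffusion

We use the model of [8] with a single issue, which we omit from the notation.

### 2.1 States and rounds

**Definition 1 (influence network).** An influence network on $N=\{1,\dots,n\}$ is an irreflexive relation $E\subseteq N\times N$. The influencers of $j$ are $\mathit{Inf}(j)=\{i:(i,j)\in E\}$.

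A *source* has no influencers, and a *sink* influences nobody. The network is *undirected* if $E$ is symmetric. The *depth* of an acyclic network is the number of edges in a longest path.

A *state* $(x,V)$ consists of an opinion profile $x\in\{0,1\}^N$ and the set $V$ of agents whose opinions are visible. In each round every agent plays $\mathsf{reveal}$, $\mathsf{hide}$ or $\mathsf{skip}$. With one issue, this amounts to choosing the next visible set $T$, whose members we call *speakers*. An agent *hears* the opinions that her speaking influencers hold at the start of the round.

**Definition 2 (round).** In a round with speakers $T$ at profile $x$, a set $A\subseteq N$

- is *silent* if $A\cap T=\emptyset$;
- *says* $c$ if $A\cap T\ne\emptyset$ and all members of $A\cap T$ hold $c$;
- is *split* otherwise.

A set is *neutral* if it is silent or split. The next state is $(f_T(x),T)$, where
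$$f_T(x)_i=\begin{cases}c&\text{if }\mathit{Inf}(i)\text{ says }c,\\ x_i&\text{if }\mathit{Inf}(i)\text{ is neutral.}\end{cases}$$

This is the unanimous aggregation procedure. Sources never change their opinions.

### 2.2 Goals and strategies

Goals are linear temporal formulas over the atoms $\mathsf{op}(i)$ ("$i$ holds 1") and $\mathsf{vis}(i)$ ("$i$ is visible"). We use the operators $\mathsf X$ (next) and $\mathsf F$ (eventually).

As in [8], strategies are state-based: the action of agent $i$ depends only on $x_i$, on $V$, and on the opinions of the agents in $V$. A goal is *coherent* with an initial state if some strategy profile induces a history that satisfies it. Our initial states have the form $(x,N)$, so there is no initial uncertainty. The Nash equilibria of [8] are then the strategy profiles in which no agent whose goal fails can make it true by changing her strategy.

**Definition 3 (instance).** A *target* $\alpha$ is a consistent conjunction of literals $\mathsf{op}(i)$ and $\neg\mathsf{op}(i)$. An *instance* is a triple $(E,x,\alpha)$. A *schedule* is a finite sequence of speaker sets. The *distance* of an instance is the least length of a schedule leading from $x$ to a profile satisfying $\alpha$, or $\infty$ if there is none.

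In our lower bounds $\alpha$ is initially false. The goal $\mathsf F\alpha$ can then be replaced by $\mathsf{FX}\alpha$, which belongs to the restricted language of future goals in [8, Section 4.3].

Coherence of $\mathsf F\alpha$ implies finite distance. The converse needs an argument, since agents have no memory and do not see hidden opinions. Call an instance *playable* if its distance is infinite or $\mathsf F\alpha$ is coherent with $(x,N)$.

**Lemma 1.** *Let $P\subseteq N$. Suppose some schedule leads from $x$ to $\alpha$ through profiles that are all fixed by $f_P$ and all agree with $x$ outside $P$. Then $\mathsf F\alpha$ is coherent with $(x,N)$.*

*Proof.* Take a shortest such schedule $T_1,\dots,T_L$. Its profiles $x^0,\dots,x^L$ are distinct, hence distinct on $P$. In a state with $V=P$ whose visible opinions agree with $x^t$, where $t<L$, let exactly the agents of $T_{t+1}$ speak. In every other state, let exactly the agents of $P$ speak. These strategies use only public information. The play moves from $(x^t,V)$ with $V\ne P$ to $(x^t,P)$, and from there to $(x^{t+1},T_{t+1})$. ∎

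### 2.3 Guards and systems

A target describes only one moment, but it can constrain the whole past.

**Definition 4 (guard).** A *guard* on a nonempty set $A$ is a pair of new agents with initial opinions $(0,1)$, each of whom has exactly $A$ as her set of influencers.

A list of agents is *intact* when all its members hold their initial opinions.

**Lemma 2.** *A guard on $A$ is intact after a schedule if and only if $A$ was neutral in every round.*

*Proof.* The pair does not change while $A$ is neutral. If $A$ says $c$, both members adopt $c$. They have the same influencers, so they agree from then on. ∎

**Example 1.** Put a guard on $\{s,j\}$, where $s$ is a source holding 1. If the guard is to stay intact, $s$ can speak only when $j$ holds 0 and speaks too. Thus the opinion of $j$ becomes a precondition for the influence of $s$.

**Definition 5 (system).** A *system* is an instance with a distinguished agent $z$, the *flag*, who initially holds 0, and a family of disjoint *blocks* not containing $z$. Each block is a list of at most 12 agents, and all blocks have the same list of initial opinions. The target states that $z$ holds 1 and every block is intact. We require:

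- **(S1)** along any schedule, a block that is intact after a round was intact before it;
- **(S2)** if the distance is finite, some schedule reaches the target with the flag and all blocks silent throughout.

A system is *guarded* if its blocks are guards, and the flag and all block members are sinks. In that case (S1) follows from Lemma 2, and (S2) holds because nobody hears a sink.

In a guarded system, a schedule is *legal* if every set guarded by a block is neutral in every round. A *legal round* is a round of such a schedule. By Lemma 2, the distance is the least length of a legal schedule that gives the flag opinion 1.

## 3 Computing by disclosure

In this section we build guarded systems. Every guard we introduce is a block.

### 3.1 Controllers

A *signal* $\sigma=\{\sigma^0,\sigma^1\}$ consists of two sources, holding 0 and 1 respectively, and comes with a guard on $\sigma$. In a legal round either both members speak, and the signal is *on*, or neither does.

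For signals $\sigma,\tau_1,\dots,\tau_j$, the *rule* $\sigma\Rightarrow\tau_1\vee\dots\vee\tau_j$ is a guard on $\{\sigma^0\}\cup\tau_1\cup\dots\cup\tau_j$. This set is neutral exactly when $\sigma$ is off or some $\tau_i$ is on.

A *program* is a circuit of binary NAND gates together with an initial control state $q_0$. Its inputs are the bits of a control state $q$ and a choice bit $e$. Inputs and gates are called *wires*. Designated wires give the next control state $\delta(q,e)$ and some further *outputs*, one of which is $\mathit{halt}$.

**Definition 6 (controller).** The *controller* of a program has the following agents.

- A signal $[w{=}b]$ for each wire $w$ and bit $b$. We abbreviate $[w{=}1]$ to $[w]$.
- Two further signals $\kappa_0,\kappa_1$.
- A *register agent* $r_{u,b}$ for each input $u$ and bit $b$, with influencers $\sigma_b^1$ and $\sigma_{1-b}^0$. Here $\sigma_b=[u'{=}b]$ if $u$ is a state bit with next-state wire $u'$, and $\sigma_b=\kappa_b$ if $u=e$.
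- A flag, whose only influencer is $[\mathit{halt}]^1$.

Fix a cyclic order $w\mapsto w^+$ of the wires, and add:

1. a guard on $\{r_{u,b},[u{=}b]^0\}$ for each input $u$ and bit $b$;
2. for each gate $g=\mathrm{NAND}(u,v)$, the rules $[g{=}0]\Rightarrow[u{=}1]$, $\;[g{=}0]\Rightarrow[v{=}1]$ and $[g{=}1]\Rightarrow[u{=}0]\vee[v{=}0]$;
3. the rule $[w{=}b]\Rightarrow[w^+{=}0]\vee[w^+{=}1]$ for each wire $w$ and bit $b$.

The registers *represent* $(q,e)$ if each $r_{u,b}$ holds 1 exactly when input $u$ has value $b$. Initially they represent $(q_0,0)$.

The controller has depth two, and its number of agents is linear in the number of wires.

**Lemma 3.** *Suppose the registers represent $(q,e)$. A legal round is of one of two kinds:*

- *an* idle round*, in which no signal $[w{=}b]$ is on, after which the registers represent $(q,e')$ for some $e'$;*
- *a* tick*, in which $[w{=}b]$ is on exactly when $w$ has value $b$ on input $(q,e)$, after which they represent $(\delta(q,e),e')$ for some $e'$.*

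*Conversely, the controller's agents can perform a tick, or set $e$ to either value in an idle round, while keeping all its guarded sets neutral.*

*Proof.* If $[u{=}b]$ is on for an input $u$, then by (1) the agent $r_{u,b}$ speaks and holds 1, so $u$ has value $b$. By (2) and induction along the circuit, every wire signal that is on states the true value of its wire. By (3), if one wire has a signal on, then all wires do. This gives the two kinds of round.

For an input $u$, if exactly one of its signals $\sigma_0,\sigma_1$ is on, say $\sigma_b$, then $r_{u,b}$ adopts 1 and $r_{u,1-b}$ adopts 0. If both or neither are on, the two agents keep their opinions. This gives the new register contents.

For the converse, a tick is obtained by letting the true wire signals and the register agents holding 1 speak. To set $e=b$, let only $\kappa_b$ speak. ∎

The flag becomes 1 at the first tick with $\mathit{halt}=1$. Lemma 3 remains valid when we add agents and guards, provided the controller's agents receive no new influencers.

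### 3.2 Tests and readers

A *test* on an agent $v$ uses two outputs $t_0,t_1$ that the program never sets to 1 together. It is a guard on $\{v,[t_0]^1,[t_1]^0\}$. In a tick with $t_c=1$, this set is neutral exactly when $v$ speaks and holds $c$. We say that such a tick *tests $v$ for $c$*. In all other legal rounds $v$ is silent. We call $[t_0]$ and $[t_1]$ *test signals*.

Testing $M$ agents separately would cost $\Theta(M)$ extra agents, and hence a constant factor in the exponent of our lower bound. The next gadget costs $O(\log M)$.

Let $v_0,\dots,v_{M-1}$ be agents outside the controller, with $M\ge2$. Write addresses $a<M$ in binary as $a_1\dots a_k$, where $k=\lceil\log_2M\rceil$. The program has outputs $s_{i,b}$ for $1\le i\le k$ and $b\in\{0,1\}$. In each tick either all of them are 0, or the tick *selects* an address $a$, meaning that $s_{i,b}=1$ exactly when $a_i=b$.

**Definition 7 (reader).** A *reader for opinion $c$* on $v_0,\dots,v_{M-1}$ consists of:

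- a guard on $A_{i,b}=\{v_a:a_i=b\}\cup[s_{i,b}]$ for each $i$ and $b$;
- a *probe* $\rho$ with initial opinion $1-c$, and a test on $\rho$ with outputs $t_0,t_1$.

The influencers of $\rho$ are all the $v_a$ and the source $[t_c]^{1-c}$. A *verification of $a$* consists of two successive ticks, possibly separated by idle rounds. The first selects $a$ and tests $\rho$ for $1-c$. The second tests $\rho$ for $c$.

The guards do not silence unselected agents, who may speak and neutralise one another. When they do so, however, they also prevent the probe from changing.

**Lemma 4.** *If a legal schedule contains a verification of $a$, then $v_a$ holds $c$ just before its first tick.*

*Conversely, suppose $v_a$ holds $c$ and $\rho$ holds $1-c$. Perform the two ticks in consecutive rounds, with $v_a$ speaking only in the first, $\rho$ speaking in both, and the other $v_{a'}$ silent. Then the reader's guarded sets are neutral, and $\rho$ ends with $1-c$.*

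*Proof.* By the two tests, $\rho$ changes from $1-c$ to $c$ in the first tick or in an idle round between the ticks. In that round $\mathit{Inf}(\rho)$ says $c$. So some $v_{a'}$ speaks, and every speaker among $v_0,\dots,v_{M-1}$ holds $c$.

For each $i$, the set $A_{i,a'_i}$ is neutral and contains a speaker holding $c$. It therefore contains a speaker holding $1-c$, who must belong to $[s_{i,a'_i}]$. All these signals are on. Hence the round is the first tick, and $a'=a$.

For the converse, each $A_{i,b}$ either contains a signal that is on or is silent. In the first tick $\rho$ passes her test and hears only $v_a$, so she adopts $c$. In the second she passes her test and hears only $[t_c]^{1-c}$. ∎

### 3.3 A counter

The following property will allow us to forget the directions of edges.

**Definition 8 (tame system).** A guarded system is *tame* if its sources are partitioned into signals whose guards are blocks, and the following holds. Let $(u,v)\in E$ and $(v,u)\notin E$, where $u$ is not a source and $v$ is not in a block. Then in every legal round in which $v$ speaks, $u$ hears both members of some signal.

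A controller on its own is tame, since it has no such edge $(u,v)$.

**Proposition 1.** *For every $M\ge2$ there is a tame acyclic system of depth three, with $M+O(\log M)$ agents and $O(\log M)$ guards, whose distance is finite and at least $2^M$.*

*Proof.* Take *cells* $v_0,\dots,v_{M-1}$, initially holding 0, and a reader for opinion 1 on them, with test outputs $t_0,t_1$. Use the following program, where $0\le a<M$ and unlisted outputs are 0.

| Control state | Outputs | Next control state |
|---|---|---|
| (choose, $a$) | none | (set, $a$) if $e=0$; (read, $a$) if $e=1$ |
| (set, $a$) | select $a$, $\mathit{write}_1$ | (choose, $0$) |
| (read, $a$) | select $a$, $t_0$ | (confirm, $a$) |
| (confirm, $a$) | $t_1$ | (clear, $a$) |
| (clear, $a$) | select $a$, $\mathit{write}_0$ | (choose, $a+1$) |
| (choose, $M$) | $\mathit{halt}$ | (choose, $M$) |

Incrementing and comparing binary numbers take linearly many gates, so the program has $O(\log M)$ wires. The influencers of $v_a$ are:

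- the sources $[\mathit{write}_0]^0$ and $[\mathit{write}_1]^1$;
- both members of $[t_0]$ and of $[t_1]$;
- both members of $[s_{i,1-a_i}]$, for every $i$.

In a set or clear tick selecting $a$, the cell $v_a$ hears only the written opinion, and every other cell hears both opinions. In read and confirm ticks all cells hear both opinions. In the remaining legal rounds they hear nothing. So cells change only as the program prescribes.

At each control state (choose, $a$), with $a\le M$ and current profile $y$, consider
$$\Phi=2^a+\sum_{j<M}2^j\,y_{v_j}.$$
Initially $\Phi=1$. A passage through read, confirm and clear requires $v_a$ to hold 1, by Lemma 4, and so leaves $\Phi$ unchanged. A passage through set adds at most $2^a$ to the sum and replaces the first term by 1, so it increases $\Phi$ by at most 1. At (choose, $M$) we have $\Phi\ge2^M$. Raising the flag therefore takes at least $2^M-1$ set ticks and one halting tick.

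Conversely, at (choose, $a$) use an idle round to set $e$ to the opinion of $v_a$. By Lemmas 3 and 4 the resulting ticks can be performed legally. The cells count in binary from 0 to $2^M-1$, and the next carry reaches (choose, $M$).

A longest path goes from a source to a cell, then to the probe, then to a guard. The only edges relevant to tameness go from cells to the probe. The probe speaks only when $[t_0]$ or $[t_1]$ is on, and every cell then hears both members of that signal. ∎

## 4 Undirected networks and fixed goals

We now give three transformations of systems, all computable in polynomial time.

### 4.1 From schedules to strategies

**Lemma 5.** *In a guarded system with at least one guard, add a signal $\pi$ whose members influence every agent who is not a source. The result is a playable guarded system with the same distance, four more agents and one more guard. Acyclicity, depth and tameness are preserved.*

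*Proof.* A guard on $A$ becomes a guard on $A\cup\pi$. A round with $\pi$ on changes no opinion. A round with $\pi$ off has the same effect and the same legality as before. This proves the claims about distance and tameness. Edges from sources to non-sources create no cycle and no longer path. Finally, $f_N$ fixes every reachable profile, so Lemma 1 applies with $P=N$. ∎

### 4.2 Mutual trust

In an undirected network, the members of a guard could talk back to the agents they watch. We replace guards by a gadget whose listeners are forced to remain silent.

**Definition 9 (comb).** A *$c$-comb* on $A$ is an undirected path $u_1u_2u_3$, its *spine*, with a leaf $\ell_j$ attached to each $u_j$. The agent $u_1$ is also adjacent to every member of $A$, and the comb has no other edges. Initially the spine holds $c$ and the leaves hold $1-c$. A *double comb* on $A$ consists of a 0-comb and a 1-comb on $A$.

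**Lemma 6.** *If a double comb on $A$ is intact after a round, then it was intact before the round, both spines were silent, and $A$ was neutral.*

*Proof.* Consider the 0-comb. No $u_j$ spoke holding 0, since $\ell_j$ would have adopted 0.

Suppose some $u_j$ spoke holding 1. She has a neighbour $u_i$ with $i\in\{2,3\}$. Since $u_i$ ends with 0, she also heard a 0, which can only have come from $\ell_i$. Having heard both opinions, $u_i$ did not change. So she held 0, and was therefore silent. But then $\ell_i$ heard nothing and still holds 0, a contradiction.

The spine was thus silent, and the leaves already held 1. The set $A$ did not say 1, since $u_1$ would then have adopted 1. The symmetric argument for the 1-comb shows that $A$ did not say 0. So $A$ was neutral.

It follows that no spine agent of the 0-comb had a set of influencers saying 0. As they all end with 0, they held 0 before the round. The 1-comb is symmetric. ∎

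**Lemma 7.** *A tame system with $m\ge1$ guards can be transformed into a playable undirected system without isolated agents. The new system has the same distance, $O(m)$ blocks and $O(m)$ additional agents.*

*Proof.* Apply Lemma 5 and call the result $\mathcal S$. Delete its guards and forget the directions of the remaining edges. Add two *hubs*, holding 0 and 1, each adjacent to all sources of $\mathcal S$. Call this graph $G$. The hubs and the sources of $\mathcal S$ are its *anchors*.

Let $\mathcal A$ consist of the guarded sets of $\mathcal S$ and the neighbourhoods in $G$ of all anchors. Each signal has its own guard, so $|\mathcal A|=O(m)$. Attach a double comb to each set in $\mathcal A$. These are the new blocks, and the flag is unchanged. Lemma 6 gives (S1).

Take a schedule that reaches the new target. Applying Lemma 6 backwards from the last round, all spines are always silent and all sets in $\mathcal A$ are always neutral. So agents of $G$ hear only their neighbours in $G$, and anchors never change.

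We show by induction that the same speakers, restricted to the agents shared with $\mathcal S$, give a legal schedule of $\mathcal S$ with the same opinions on those agents. Each round is legal because $\mathcal A$ contains the guarded sets. A non-anchor $u$ is adjacent in $G$ to her influencers in $\mathcal S$, and otherwise only to agents $v$ as in Definition 8. If no such $v$ speaks, $u$ hears the same opinions in both networks. If one does, tameness implies that $u$ hears both opinions in both networks. Hence the new distance is at least the old one.

Conversely, take a shortest legal schedule of $\mathcal S$ that raises the flag, with all sinks silent. Let both hubs speak in every round, and keep the combs silent. The neighbourhood of each former source is split, as it contains the hubs. The neighbourhood of each hub is a union of signals, so it is neutral. The same induction shows that opinions evolve as in $\mathcal S$, and the combs stay intact. This proves equality of distances and (S2).

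Finally, let $P$ be the vertex set of $G$. The profiles along this schedule agree outside $P$. Every agent with a neighbour in $P$ is adjacent to both hubs or to both members of $\pi$. So $f_P$ fixes these profiles, and Lemma 1 applies. ∎

### 4.3 Shortening the target

So far the target has to mention every block. By (S1), the blocks can instead be inspected one at a time after the flag has been raised. A reader does this with exponentially fewer guards, and those guards can be inspected in turn.

**Lemma 8.** *A system with $m\ge2$ blocks can be transformed into a guarded system with $O(\log m)$ additional agents and only $O(\log m)$ blocks, such that:*

1. *the new distance is at least the old one, and is finite if the old one is;*
2. *if the old network is acyclic of depth $d$, the new one is acyclic of depth at most $d+2$;*
3. *if the old network is undirected without isolated agents, the new system is tame.*

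*Proof.* Let the old flag be $z$. Let the old blocks be $(v_a^1,\dots,v_a^\beta)$ for $a<m$, with initial opinions $(c_1,\dots,c_\beta)$, where $\beta\le12$.

Add a new controller, a test on $z$, and for each $j\le\beta$ a reader for $c_j$ on $v_0^j,\dots,v_{m-1}^j$. The program first tests $z$ for 1. Then, for $a=0,\dots,m-1$, it verifies $a$ in all $\beta$ readers, using the same two ticks for all of them. It then outputs $\mathit{halt}$. This takes $O(\log m)$ wires.

Let both members of every new test signal influence every old agent who is not a source. The flag of the new system is that of the new controller. Its blocks are the new guards only.

In a legal round, either a new test signal is on and no old agent changes, or the old agents hear only one another. So the old opinions follow a schedule of the old network, in which rounds of the first kind are replaced by silent rounds.

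Suppose a legal schedule raises the new flag. Just before the first tick, $z$ holds 1. By Lemma 4, each old block is intact at some later moment, namely just before its verification. By (S1), all old blocks were intact just before the first tick. The old target held at that moment, so the distance has not decreased.

If the old distance is finite, run a schedule given by (S2), with all new agents silent. No new agent hears anything during these rounds. Then execute the new program as in Lemmas 3 and 4, with $z$ speaking in the first tick. Old agents now speak only while a new test signal is on, so their opinions remain fixed. All tests succeed, which proves (1).

For (2), new edges into old agents go from sources to non-sources, and so do not lengthen the longest path ending at any old agent. A path leaving the old network can continue only through a probe and a guard member.

For (3), the only sources belong to new signals, and the only edges relevant to tameness go from old agents to probes. A probe speaks only when one of her test signals is on, and every old agent hears both members of that signal. ∎

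For an odd number $K$, let
$$\alpha_K=\mathsf{op}(1)\wedge\neg\mathsf{op}(2)\wedge\mathsf{op}(3)\wedge\dots\wedge\neg\mathsf{op}(K-1)\wedge\mathsf{op}(K).$$

**Proposition 2.** *There is an absolute constant $K$ with the following property. Every tame acyclic system of depth $d$ with $m\ge2$ guards can be transformed in polynomial time into a playable instance with target $\alpha_K$ and $O(m)$ additional agents. The distance does not decrease, and remains finite if it was finite. The new network can be chosen either acyclic of depth $d+O(\log^*m)$ or undirected.*

*Proof.* In the acyclic case, a *step* is an application of Lemma 8. In the undirected case, it is Lemma 7 followed by Lemma 8, which takes tame systems to tame systems. For some constant $C$, a step applied to a system with $m'\ge2$ blocks adds at most $Cm'$ agents and leaves at most $C\log_2m'$ blocks.

Fix $m_0\ge2$ such that $C\log_2m'\le m'/2$ for all $m'>m_0$. Repeat steps while there are more than $m_0$ blocks. This takes $O(\log^*m)$ steps. The number of blocks at least halves each time, so at most $2Cm$ agents are added in total.

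Finish with Lemma 5 in the acyclic case, and with Lemma 7 in the undirected case. The result is playable, and its number of blocks is bounded by an absolute constant. Guards and double combs contain equally many zeros and ones, so the target has one more positive literal than negative ones. Pad it to a fixed length $K$ with literals about new isolated agents who already satisfy them, and renumber the agents. ∎

## 5 Games of influence

### 5.1 Duration and computational complexity

We can now prove the main result. Fix the constant $K$ of Proposition 2.

**Theorem 1.** *Consider one issue and unanimous aggregation. The following hold both for acyclic networks of depth $O(\log^*n)$ and for undirected networks.*

1. *For every sufficiently large $n$, there are an $n$-agent network and a profile $x$ such that $\mathsf F\alpha_K$ is coherent with $(x,N)$, but every history from $(x,N)$ that reaches $\alpha_K$ first visits at least $2^n/n^{O(1)}$ distinct opinion profiles.*
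2. *Given a network and a profile $x$, it is PSPACE-hard to decide whether $\mathsf F\alpha_K$ is coherent with $(x,N)$. It is PSPACE-complete to decide whether some schedule reaches $\alpha_K$.*

*Proof.* For (1), apply Proposition 2 to the counter of Proposition 1. We obtain a playable instance with $M+O(\log M)$ agents and finite distance at least $2^M$. Choose $M=n-O(\log n)$ so that there are at most $n$ agents, and add isolated agents to reach exactly $n$. Erasing loops from a successful history gives a successful schedule. The history therefore visits at least $2^M=2^n/n^{O(1)}$ distinct profiles before reaching the target.

For (2), take a deterministic polynomial-space Turing machine and an input word. In polynomial time we can build a circuit that maps each configuration to its successor and outputs $\mathit{halt}$ on accepting configurations. By Lemma 3, its controller has finite distance exactly when the machine accepts. Apply Proposition 2. The resulting instance is playable, so both problems are PSPACE-hard.

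A schedule can be guessed round by round while storing only the current profile. The second problem is therefore in PSPACE by Savitch's theorem, NPSPACE = PSPACE [12]. ∎

The lower bound in (1) covers all histories. It would persist if the agents had perfect recall, saw all hidden opinions, or obeyed a central coordinator.

If the target is allowed to grow, constant depth is enough.

**Theorem 2.** *Consider one issue, unanimous aggregation and acyclic networks.*

1. *At depth two, coherence of $\mathsf F\alpha$ is PSPACE-hard when the target $\alpha$ is part of the input, and some coherent goals need $2^{\Omega(n)}$ rounds.*
2. *At depth three, some coherent goals $\mathsf F\alpha$ with $O(\log n)$ literals need $2^n/n^{O(1)}$ rounds.*

*Proof.* For hardness, apply Lemma 5 to the controller in the proof of Theorem 1(2). For the exponential bound, apply it to the controller of a program that increments a $k$-bit control state from zero and halts when all bits are 1. This controller has $O(k)$ agents and needs $2^k$ ticks. For (2), apply Lemma 5 to Proposition 1. ∎

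Theorem 3 of [8] assumes an acyclic network, coherence of the sources' goals, and that each source influences only one individual. In our acyclic instances, give each source a new private influencer with the same opinion, and give all agents the same goal. This changes neither distance nor playability. So the coherence hypothesis of that theorem is PSPACE-hard to check even when its other hypotheses hold.

### 5.2 Nash equilibria

If all agents have the goal $\mathsf F\alpha_K$, every strategy profile that achieves it is a Nash equilibrium. Theorem 1 thus applies directly to equilibria that achieve the common goal. A standard matching-pennies device from Boolean games removes all other equilibria. Let $\mu$ be the formula $\mathsf{vis}(K+1)\leftrightarrow\mathsf{vis}(K+2)$.

**Theorem 3.** *Consider games with one issue and unanimous aggregation in which agent $K+1$ has the goal $\mathsf F\alpha_K\vee\mathsf X\mu$, agent $K+2$ has the goal $\mathsf F\alpha_K\vee\mathsf X\neg\mu$, and all others have the goal $\mathsf F\alpha_K$. On each class of networks in Theorem 1:*

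1. *deciding whether a Nash equilibrium exists is PSPACE-hard;*
2. *for every sufficiently large $n$, some $n$-agent game has a Nash equilibrium, and each of its equilibrium histories visits at least $2^n/n^{O(1)}$ distinct opinion profiles.*

*Proof.* Add two isolated agents to the playable instances in the proof of Theorem 1, and number them $K+1$ and $K+2$. If the distance is finite, some strategy profile achieves $\mathsf F\alpha_K$. It satisfies everybody, so it is an equilibrium.

If a strategy profile does not achieve $\mathsf F\alpha_K$, then one of the two new agents is unsatisfied. By changing her action at the initial state she reverses the truth value of $\mathsf X\mu$ and satisfies her goal. Hence every equilibrium history reaches $\alpha_K$, and both claims follow from Theorem 1. ∎

### 5.3 Tractable cases

Our last result shows which features the lower bounds need. The target must contain literals of both signs. On acyclic networks it must have at least three literals, and the depth must be at least two.

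**Proposition 3.** *In each of the following cases, finiteness of the distance of $(E,x,\alpha)$ is decidable in polynomial time, and a finite distance obeys the stated bound.*

1. *All literals of $\alpha$ have the same sign: at most $n-1$.*
2. *The network is acyclic of depth at most one: at most the number of literals.*
3. *The network is acyclic and $\alpha$ has two literals: at most $2n^2$.*

*In the first two cases the instance is also playable.*

*Proof.* (1) Suppose the literals are positive. Opinions travel along edges, so every agent named in $\alpha$ must be reachable from an agent who initially holds 1, possibly herself. If this is so, the strategies "speak exactly when holding 1" reach $\alpha$ within $n-1$ rounds. The negative case is symmetric.

(2) Only sources can be heard. Let $U$ initially be the set of agents named in $\alpha$. A set $T$ of speaking sources is *safe for $U$* if there is no $u\in U$ for which $\mathit{Inf}(u)$ says the opinion that $\alpha$ forbids her. It *settles* $v$ if $\mathit{Inf}(v)$ says the opinion that $\alpha$ requires of her. While some safe $T$ settles some $v\in U$, record $T$ and remove $v$ from $U$. Let $U^*$ be the final set.

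If all agents of $U^*$ initially hold their required opinions, play the recorded sets in reverse order. Each removed agent is settled, and all sets played afterwards are safe for her. All recorded sets are safe for $U^*$. So this schedule reaches $\alpha$.

Otherwise the distance is infinite. Indeed, a successful schedule would have a last round in which $\mathit{Inf}(v)$ is not neutral for some $v\in U^*$. The sources speaking in that round would be safe for $U^*$ and would settle $v$, contradicting termination.

To search for a safe set settling $v$, start with all sources except the influencers of $v$ who hold her forbidden opinion. While some $\mathit{Inf}(u)$ with $u\in U$ says the opinion forbidden to $u$, delete its members. No safe subset of the starting set contains a deleted source. The result is therefore the largest safe subset, and $v$ can be settled exactly when it contains one of her influencers. Playability follows from Lemma 1, with $P$ the set of non-sources.

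(3) By (1) we may assume the literals have opposite signs. For pairs of distinct agents, write $(u,v)\to(i,j)$ if some schedule of at most two rounds, with speakers among $u$ and $v$, turns every profile with opinions $(1,0)$ on $(u,v)$ into one with $(1,0)$ on $(i,j)$. This depends on at most four agents, so the relation is computable in polynomial time.

We claim that if $(i,j)$ holds $(1,0)$ after a round, then some pair $(u,v)$ with $(u,v)\to(i,j)$ held $(1,0)$ before it.

If neither agent changed, take $(i,j)$ itself. If both changed, choose speakers $u\in\mathit{Inf}(i)$ and $v\in\mathit{Inf}(j)$. They held 1 and 0, with $v\notin\mathit{Inf}(i)$ and $u\notin\mathit{Inf}(j)$, so the single round $\{u,v\}$ works.

Otherwise, by symmetry, only $i$ changed. Choose a speaker $u\in\mathit{Inf}(i)$, who held 1. If $u\notin\mathit{Inf}(j)$, take the pair $(u,j)$ and the round $\{u\}$. If $u\in\mathit{Inf}(j)$, then $j$ also heard a speaker $v$ holding 0, and $v\notin\mathit{Inf}(i)$. There are two cases.

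- If $u\notin\mathit{Inf}(v)$, the schedule $\{u\},\{v\}$ works.
- If $u\in\mathit{Inf}(v)$, then $v\notin\mathit{Inf}(u)$ by acyclicity, and the schedule $\{v\},\{u,v\}$ works.

This proves the claim. The distance is thus finite exactly when the target pair is reachable under $\to$ from a pair that initially holds $(1,0)$. There are fewer than $n^2$ pairs, which gives the algorithm and the bound. ∎

## 6 Conclusions and future work

With one issue and unanimous aggregation, a consensus that can be reached at all can be reached in fewer than $n$ rounds, on any network. One fixed pattern of disagreement can instead require $2^n/n^{O(1)}$ rounds, and deciding whether it can be reached is PSPACE-complete. Neither acyclicity nor mutual trust prevents this. Unless P = PSPACE, the consensus theorem of [8] therefore has no extension to conjunctive goals in the form of an efficiently checkable characterisation, on either class of networks.

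Several questions remain. We have not optimised $K$, and we do not know whether three literals suffice. We also do not know whether a fixed target can be hard at constant depth, or whether depth two allows distances of $2^{n-o(n)}$. Finally, our PSPACE upper bound concerns schedules. For coherence under state-based strategies on arbitrary instances, we have proved hardness only.
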